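\documentclass[twoside,11pt]{article}

\usepackage{jmlr2e}
\usepackage{microtype}
\usepackage{parskip}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\hT}{h^{\mathcal{T}}}
\newcommand{\HT}{\mathcal{H}^{\mathcal{T}}}
\newcommand{\FT}{\mathcal{F}^{\mathcal{T}}}
\newcommand{\hh}{\widehat{h}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Conv}{\mathrm{Conv}}

\ShortHeadings{Black-box Teaching from One Inequality}{}
\firstpageno{1}

\begin{document}

\title{Black-box Teaching Guarantees from One Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\editor{}
\maketitle

\begin{abstract}
Black-box teaching prunes the hypotheses of an active learner with the slack
$(1+\FT(\hh_t))\Delta_t$, where $\FT$ measures disagreement with a teacher $\hT$.
\citet{cao2022} bound its generalization error and label complexity through a
concentration lemma whose radius depends on the disagreement of each pair of
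hypotheses. In this paper, we prove their main theorem without that lemma. One
one-sided inequality, which involves no disagreement, retains the teacher and
gives both bounds. The proof takes less than a page and gives more: 1) the error
bound improves to $R(\hT)+\Delta_T$, and 2) the guarantees hold for every slack
between $\Delta_t$ and $2\Delta_t$, whether or not it uses feedback. We then turn
to their companion statement on self-improving teachers. We show by an explicit
example that it is false as stated, and our proof gives a corrected version.
\end{abstract}

\begin{keywords}
Active Learning, Black-box Teaching, Hypothesis Pruning, Importance Weighting,
Label Complexity.
\end{keywords}

\section{Introduction}

Importance weighted active learning (IWAL) \citep{beygelzimer2009} keeps a set of
candidate hypotheses and requests labels where they disagree. It discards a
candidate whose empirical error exceeds the smallest one by more than a slack
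$2\Delta_t$. A smaller slack discards more, so its analysis must show that the best
hypothesis still survives.

\citet{cao2022} let a black-box teacher reduce the slack to
$(1+\FT(\hh_t))\Delta_t$. Both slacks come from the same calculation. An
importance-weighted loss difference $X$ lies in $[-1,1]$, and Azuma's inequality is
applied with a bound on $|X-\E X|$. The bound $2$ gives IWAL. The bound $1+|\E X|$
gives the teaching slack, once $|\E X|$ is estimated by a disagreement, and that
disagreement must then be carried through every later step.

In this paper, we observe that this estimate is unnecessary. Hoeffding's inequality
depends only on the length of the interval containing $X$, which centering does not
change. We make the following contributions.
\begin{itemize}
\item We prove the main theorem of \citet{cao2022}, their Main Theorem~0.1, from a
single inequality. The only outside result used is Hoeffding's inequality for
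martingales.
\item We obtain sharper bounds in which the feedback does not appear. They also
hold for IWAL run on the same class.
\item We refute their Main Theorem~0.2, on self-improvement, and prove a version in
which $\Delta_t$ accounts for the generated hypotheses.
\end{itemize}

\textbf{Organization.} Section~\ref{sec:main} states the main theorem, and
Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:al} defines the
algorithm. Sections~\ref{sec:teach} and~\ref{sec:self} treat fixed and
self-improving teachers, and Section~\ref{sec:conclusion} concludes. The proofs are
in Appendix~\ref{app:proof}; the main theorem needs only Appendix~\ref{app:main}.

\textbf{Notation.} Examples $(x_t,y_t)$ are i.i.d.\ from a distribution
$\mathcal{D}$ on $\mathcal{X}\times\mathcal{Y}$. The loss $\ell$ takes values in
$[0,1]$, the generalization error is $R(h)=\E\,\ell(h(x),y)$, and $h^*$ minimizes
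$R$ over a class $\mathcal{H}$. The learner works in a finite class $\HT$ of size
$N$. For $\delta\in(0,1)$, put
\[
\Delta_t=\sqrt{\frac2t\log\frac{2t(t+1)N^2}{\delta}}\quad(t\ge1),
\qquad \Delta_0=\Delta_1>1 .
\]
For $t\ge1$ we have $\Delta_{t+1}<\Delta_t$, since this amounts to
$(1+2/t)^t<2t(t+1)N^2/\delta$. The disagreement $\mathcal{L}$, the coefficient
$\theta$, the empirical error $L_t$, its minimizer $\hh_t$ and the label complexity
$\tau_T$ are defined in Section~\ref{sec:al}.

\section{Main Theoretical Results}\label{sec:main}

\textbf{Main Assumption.} As in \citet{cao2022}, the teacher $\hT$ minimizes $R$
over $\HT$ and satisfies $\mathcal{L}(h^*,\hT)<\epsilon$. Its feedback on $h$ is
$\FT(h)=\mathcal{L}(\hT,h)\in[0,1]$.

\textbf{Main Technique.} A candidate $h$ has a true gap and an empirical gap,
\[
G(h)=R(h)-R(\hT)\ge0,\qquad D_t(h)=L_t(h)-L_t(\hh_t)\ge0 .
\]
We show that, with high probability, while $h$ and $\hT$ are both candidates,
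\begin{equation}\label{eq:key}
G(h)+D_t(\hT)\ \le\ D_t(h)+\Delta_t .
\end{equation}
At $h=\hh_t$ the right side is $\Delta_t$, so the learner is accurate and the
teacher survives. At any surviving $h$ the right side is at most $3\Delta_t$, which
controls the queries.

\textbf{Main Theorem} \citep[Main Theorem~0.1]{cao2022}\textbf{.}
\emph{Let the learner prune $\HT$ with the slack $(1+\FT(\hh_t))\Delta_t$. Outside
an event of probability at most $\delta$, every $T\ge1$ satisfies}
\begin{align*}
1)\quad& R(\hh_T)\le R(h^*)+\big(2+\FT(\hh_{T-1})+\FT(\hh_T)\big)\Delta_{T-1}+\epsilon,\\
2)\quad& \tau_T\le2\theta\Big(2TR(h^*)+\big(3+\FT(\hh_{T-1})\big)\,O(\sqrt T)+2T\epsilon\Big).
\end{align*}
Here $\hh_0$ is arbitrary. In the original proof, $O(\sqrt T)$ abbreviates
$\sum_{t<T}\Delta_t$. We prove 2) with this symbol replaced by
\begin{equation}\label{eq:S}
S_T=\sum_{t=0}^{T-1}\Delta_t\,\mathbf{1}\{3\Delta_t\ge\gamma\},
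\end{equation}
where $\gamma$ is the least positive value of $G$ on $\HT$, or $\infty$ if there is
none. Clearly $S_T\le\sum_{t<T}\Delta_t$. Since $\Delta_t\to0$, the sequence $S_T$
is also bounded for each fixed problem. Thus 2) holds both in its intended sense and
with $O(\sqrt T)$ read literally.

\section{Related Work}\label{sec:related}

We first describe the active learning analyses on which our proof builds, and then
the teaching model.

\subsection{Active Learning}

\textbf{Importance weighting.} The closest earlier argument is that of
\citet{beygelzimer2009}. We owe to it the martingale of weighted loss differences,
the union bound over time, and the induction that retains the best hypothesis. Our
last step, from errors to queries, is also theirs. It uses their extension of the
disagreement coefficient of \citet{hanneke2007}, with the distance used by
\citet{cortes2019graphs,cortes2020}. Their concentration radius is $2\Delta_t$,
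which is too large to justify the teaching slack.

\textbf{Finer concentration.} \citet{cortes2019graphs} introduced the radius
$(1+\mathcal{L}(h,h'))\Delta_t$ for their algorithm IWAL-D, and bounded the excess
error of the empirical minimizer by this radius. \citet{cortes2019region} refine
IWAL in another direction, obtaining better label complexity when the optimal error
is small. Our proof needs neither refinement. Its tools, the interval form of
Hoeffding's inequality and the stopping of a martingale, are classical.

\subsection{Machine Teaching}

\citet{liu2018} and \citet{dasgupta2019} study teachers who do not know the
learner's model. In \citet{cao2022} the teacher is itself a black box and reports
only a disagreement. This model was later published as mentored learning
\citep{cao2024}. All our statements about their theorems and proofs refer to the
arXiv text \citep{cao2022}.

\section{Error Disagreement-based Active Learning}\label{sec:al}

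This section fixes the definitions and states the one result that we cite.

\subsection{Error Disagreement}

Two distances between hypotheses are used:
\[
\mathcal{L}(h,h')=\E_x\max_y\big|\ell(h(x),y)-\ell(h'(x),y)\big|,\qquad
\rho(h,h')=\E_{x,y}\big|\ell(h(x),y)-\ell(h'(x),y)\big| .
\]
The disagreement coefficient of a class $\mathcal{C}$ at a center
$c\in\mathcal{C}$, assumed finite, is the least $\theta$ such that
\begin{equation}\label{eq:theta}
\E_x\sup_{h\in\mathcal{C}:\,\rho(h,c)\le r}\ \max_y
\big|\ell(h(x),y)-\ell(c(x),y)\big|\le\theta r\qquad\text{for all }r>0 .
\end{equation}
Letting $r\downarrow0$ extends this to $r=0$. \citet{cao2022} define $\theta$ with
$(\mathcal{C},c)=(\mathcal{H},h^*)$ and apply it with $(\mathcal{C},c)=(\HT,\hT)$.
We allow either choice, the first when $\HT\subseteq\mathcal{H}$.

\subsection{Learning Algorithm}\label{sec:alg}

The learner starts from $H_1=\HT$ and performs two steps in every round $t$.

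\textbf{Query.} On seeing $x_t$, it draws $Q_t\sim\mathrm{Bernoulli}(p_t)$ and asks
for $y_t$ if $Q_t=1$, where
\[
p_t=\max_{h,h'\in H_t}\max_y\big|\ell(h(x_t),y)-\ell(h'(x_t),y)\big| .
\]

\textbf{Hypothesis pruning.} With the convention $0/0=0$, it computes
\[
L_t(h)=\frac1t\sum_{k=1}^t\frac{Q_k}{p_k}\,\ell(h(x_k),y_k),\qquad
\hh_t\in\operatorname*{argmin}_{h\in H_t}L_t(h),
\]
chooses a slack $s_t$ from what it has observed, and keeps
\begin{equation}\label{eq:prune}
H_{t+1}=\{h\in H_t: L_t(h)\le L_t(\hh_t)+s_t\}.
\end{equation}

Let $\mathcal{O}_t$ be the history through the end of round $t$, so that $H_t$ is
determined by $\mathcal{O}_{t-1}$. As in the proof of \citet{cao2022}, the label
complexity is $\tau_T=\sum_{t=1}^T\E[p_t\mid\mathcal{O}_{t-1}]$.

\subsection{Concentration}

We use Hoeffding's inequality for martingales (\citealp{hoeffding1963};
\citealp[Lemma~A.7]{cesabianchi2006}). If $X_k\in[-1,1]$ is
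$\mathcal{O}_k$-measurable and $\E[X_k\mid\mathcal{O}_{k-1}]$ equals a constant
$\mu$ for all $k$, then
\begin{equation}\label{eq:hoeffding}
\mathbb{P}\Big(\frac1t\sum_{k=1}^tX_k<\mu-\eta\Big)\le e^{-t\eta^2/2}
\qquad(t\ge1,\ \eta>0).
\end{equation}

\section{Black-box Teaching}\label{sec:teach}

All that we use about the feedback is that it lies in $[0,1]$. We therefore state
the guarantee for a range of slacks.

\begin{theorem}\label{thm:main}
Let $\hT$ minimize $R$ over $\HT$, and run the algorithm of Section~\ref{sec:alg}
with any slacks $s_t\in[\Delta_t,2\Delta_t]$. With probability at least $1-\delta$,
for all $T\ge1$:

1) $\hT\in H_T$ and $R(\hh_T)\le R(\hT)+\Delta_T$;

2) $\tau_T\le2\theta\big(TR(c)+TR(\hT)+3S_T\big)$.
\end{theorem}

Theorem~\ref{thm:main} implies the Main Theorem by substitution. It also covers the
slack $2\Delta_t$ of IWAL. On the same class, then, the bounds attributed to
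teaching hold for a learner that receives no feedback.

\textbf{Comparison of proofs.} The original proof has three parts: a two-sided lemma
for all pairs with radius $(1+\mathcal{L}(h,h'))\Delta_t$, a theorem retaining the
teacher, and an error estimate that goes back to round $T-1$ and tracks two feedback
terms. Our proof estimates no mean by a disagreement and tracks no feedback. It uses
one tail and one fixed comparator, and retention and accuracy are the two summands
on the left of Eq.~(\ref{eq:key}). It also avoids two unjustified steps of the
original: applying Azuma's inequality to a pair chosen from the random set $H_T$,
and replacing $\FT(\hh_{t-1})$ by $\FT(\hh_{T-1})$ in a sum over $t$.

The bound on $S_T$ that is free of logarithms depends on $\gamma$. Some dependence
on the problem is unavoidable.

\begin{proposition}\label{prop:log}
Let $\delta=1/2$. For every $T\ge3$ there is a problem with $N=2$, $\theta=1$,
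$\hT=h^*$ and $R(h^*)=0$ on which the teaching slack gives
$\tau_T\ge\sqrt{T\log T}$ with probability at least $15/16$.
\end{proposition}

In these problems $\epsilon$ can be arbitrarily small. So the $O(\sqrt T)$ of the
Main Theorem cannot have a constant that is independent of the distribution.

\section{Self-improvement of Teaching}\label{sec:self}

\citet{cao2022} also let the learner create hypotheses. Here
$\mathcal{Y}=\{-1,1\}$ and $\ell(z,y)=\phi(yz)$, with $\phi$ convex and
non-increasing.

\textbf{New hypotheses.} The teacher $\hT_t$ minimizes $R$ over
$\bigcup_{k\le t}H_k$, and we keep the incumbent in a tie. Put
$\FT_t=\mathcal{L}(\hT_t,\cdot)$. Pruning $H_t$ with slack
$(1+\FT_t(\hh_t))\Delta_t$ leaves a set $H'_t$. The learner forms a finite set
$\widetilde H_t$ of convex combinations of $H'_t$ and continues with
$H_{t+1}=H'_t\cup\widetilde H_t$. The certified progress is
\[
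\alpha_t=\max_{h\in\widetilde H_t}
\Big(L_t(\hT_t)-L_t(h)-\big(1+\FT_t(h)\big)\Delta_t\Big)_+,
\qquad \epsilon_T=\epsilon-\sum_{1\le t<T}\alpha_t .
\]

Their Main Theorem~0.2 asserts that, with probability $1-\delta$, always
$\hT_T\in H_T$ and the bounds of the Main Theorem hold with $\FT_{T-1}$ and
$\epsilon_{T-1}$ in place of $\FT$ and $\epsilon$. This would give
$\limsup_TR(\hh_T)\le R(h^*)+\epsilon$, which fails even for plain averaging.

\begin{theorem}\label{thm:false}
Let $\delta=0.1$, and let $\widetilde H_t$ consist of the uniform average of $H'_t$.
There is a problem as above with $\HT=\mathcal{H}$ and $\hT=h^*$, so that every
$\epsilon>0$ is admissible, for which, with probability at least $0.99$,
\[
\hT_T\notin H_T\quad\text{and}\quad R(\hh_T)>R(h^*)+0.1
\qquad\text{for all }T\ge10^4+2 .
\]
\end{theorem}

The original argument extends a union bound over $N^2$ pairs to the whole convex
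hull. In our example, the set of survivors records the sample, and their average
overfits it. The example is in the spirit of the failures of uniform convergence
found by \citet{shalev2010} and of the select-and-aggregate attack of
\citet{blum2015}.

\textbf{Learning guarantees.} Our proof applies once the new hypotheses are counted.

\begin{theorem}\label{thm:self}
Suppose that all generated hypotheses lie in a finite class
$\mathcal{G}\supseteq\HT$ fixed in advance, and define $\Delta_t$ with
$N=|\mathcal{G}|$. With probability at least $1-\delta$, for all $T\ge1$:

1) $\hT_T\in H_T$ and $R(\hh_T)\le R(h^*)+\Delta_T+\epsilon_T$;

2) if $\theta$ bounds the disagreement coefficient of $H_t$ at $\hT_t$ for all
$t\le T$, then
\[
\tau_T\le2\theta\Big(2TR(h^*)+\sum_{t=0}^{T-1}(3\Delta_t+2\epsilon_t)\Big).
\]
\end{theorem}

Theorem~\ref{thm:self} is weaker than the refuted statement in two respects. It
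requires the finite class $\mathcal{G}$ and pays for its size, and it has
$\sum_{t<T}\epsilon_t$ in place of $T\epsilon_{T-1}$.

\section{Conclusion}\label{sec:conclusion}

For a fixed teacher, the guarantees of black-box teaching follow from one comparison
between each candidate and the best hypothesis in the class. This comparison does
not involve the feedback, and it gives sharper bounds. The same argument handles a
self-improving teacher when the confidence radius accounts for the generated
hypotheses. Without such a correction, the guarantee can fail.

\appendix

\section{Proof}\label{app:proof}

\subsection{Theorem~\ref{thm:main} and the Main Theorem}\label{app:main}

\begin{proof}
\textbf{Step 1: the inequality.} Fix $h\in\HT$ and set
\[
X_k=\begin{cases}
\dfrac{Q_k}{p_k}\big(\ell(h(x_k),y_k)-\ell(\hT(x_k),y_k)\big)&\text{if }h,\hT\in H_k,\\[2mm]
G(h)&\text{otherwise.}
\end{cases}
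\]
Which case applies is determined by $\mathcal{O}_{k-1}$. In the first case the loss
difference is at most $p_k$ in absolute value, and $Q_k$ has mean $p_k$ given
$\mathcal{O}_{k-1},x_k,y_k$. So in both cases $X_k\in[-1,1]$ and
$\E[X_k\mid\mathcal{O}_{k-1}]=G(h)$. By Eq.~(\ref{eq:hoeffding}), we have
$G(h)\le\frac1t\sum_{k\le t}X_k+\Delta_t$ for all $h$ and $t$, except with
probability at most
\[
N\sum_{t\ge1}\frac{\delta}{2t(t+1)N^2}\le\delta .
\]
Assume that these inequalities hold. If $h,\hT\in H_t$, then both belong to every
earlier $H_k$, so the average equals $L_t(h)-L_t(\hT)=D_t(h)-D_t(\hT)$. This is
Eq.~(\ref{eq:key}):
\[
G(h)+D_t(\hT)\le D_t(h)+\Delta_t\qquad\text{whenever }h,\hT\in H_t .
\]

\textbf{Step 2: errors.} Suppose that $\hT\in H_t$, as is true for $t=1$. Both terms
on the left are then nonnegative. Taking $h=\hh_t$ gives $G(\hh_t)\le\Delta_t$ and
$D_t(\hT)\le\Delta_t\le s_t$. Thus $\hT\in H_{t+1}$, and 1) follows by induction.
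Taking $h\in H_{t+1}$ gives $G(h)\le s_t+\Delta_t\le3\Delta_t$.

\textbf{Step 3: queries.} Let $g_t=\max_{h\in H_t}G(h)$. Since losses are
nonnegative, every $h\in H_t$ has $\rho(h,c)\le R(c)+R(h)\le R(c)+R(\hT)+g_t$. By
the triangle inequality and Eq.~(\ref{eq:theta}),
\[
\E[p_t\mid\mathcal{O}_{t-1}]
\le2\,\E_x\max_{h\in H_t}\max_y\big|\ell(h(x),y)-\ell(c(x),y)\big|
\le2\theta\big(R(c)+R(\hT)+g_t\big).
\]
We have $g_t\le3\Delta_{t-1}$, by Step~2 for $t\ge2$ and trivially for $t=1$. Also,
$g_t$ is either $0$ or at least $\gamma$. Hence $\sum_{t\le T}g_t\le3S_T$, and
summing over $t$ proves 2).

\textbf{The Main Theorem.} The teaching slack lies in $[\Delta_t,2\Delta_t]$. Since
$|R(\hT)-R(h^*)|\le\mathcal{L}(h^*,\hT)<\epsilon$, both $R(\hT)$ and $R(c)$ are at
most $R(h^*)+\epsilon$. Therefore
\[
R(\hh_T)\le R(h^*)+\Delta_T+\epsilon,\qquad
\tau_T\le2\theta\big(2TR(h^*)+3S_T+2T\epsilon\big).
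\]
These imply the stated bounds, because $\Delta_T\le\Delta_{T-1}$ and $\FT\ge0$.
\end{proof}

\subsection{Proposition~\ref{prop:log}}

\begin{proof}
Take the $0$--$1$ loss and two binary classifiers: $h^*$ never errs, and $h$ errs
exactly on a set $A$ of probability $\Delta_T/2\le\Delta_3/2<1$. Then $\theta=1$,
and $h^*$ is never pruned. While $h$ survives, $p_t=\mathbf{1}\{x_t\in A\}$ and
$L_t(h)$ is the empirical frequency of $A$. For $h$ to be pruned in a round
$t\le T$, this frequency must exceed $\Delta_t$, and hence exceed its mean by more
than $\Delta_t/2$. Apply Eq.~(\ref{eq:hoeffding}) to
$X_k=1-2\cdot\mathbf{1}\{x_k\in A\}$. The total probability of these events is at
most $\sum_te^{-t\Delta_t^2/2}=1/16$. If none occurs, then
$\tau_T=T\Delta_T/2\ge\sqrt{T\log T}$.
\end{proof}

\subsection{Theorem~\ref{thm:false}}

\begin{proof}
\textbf{The problem.} Let $t_0=10^4$, $m=10^{10}$, $N=m+1$ and $M=t_0+2$. Put
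$a=\Delta_{t_0-1}$, so that $0.11<a<0.12$. Let $x$ be uniform on $\{1,\dots,m\}$,
and let $y=1$ always. Predictions lie in $[-1,1]$, and
\[
\phi(z)=\big(1-M(1+z)/2\big)_+ ,
\]
which is convex, non-increasing and $[0,1]$-valued there. Describe $h$ by
$u_h=M(1+h)/2\in[0,M]$. This change of variable preserves averages, and the loss of
$h$ on $(x,1)$ is $(1-u_h(x))_+$.

The class $\mathcal{H}$ consists of $h^*$, with $u_{h^*}\equiv a$, and
$h_1,\dots,h_m$, with $u_{h_j}(x)=M\cdot\mathbf{1}\{x=j\}$. Thus
$R(h^*)=1-a<1-1/m=R(h_j)$. The average $\bar h$ of $\mathcal{H}$ has
$u_{\bar h}\equiv b$, where $b=(a+M)/N<a$. With probability at least
$1-t_0^2/(2m)>0.99$, the points $x_1,\dots,x_{t_0}$ are distinct. Assume that they
are.

\textbf{Rounds before $t_0$.} Until something is pruned, the only hypothesis ever
added is $\bar h$, the teacher is $h^*$, and $p_t=1$. In such a round $t\le t_0$,
\[
L_t(h^*)=1-a,\qquad L_t(\bar h)=1-b,\qquad
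L_t(h_j)=1-\tfrac1t\,\mathbf{1}\big\{j\in\{x_1,\dots,x_t\}\big\}.
\]
For $t<t_0$ these values differ by at most $\max\{a,1/t\}\le\Delta_t$. So nothing is
pruned before round $t_0$.

\textbf{Round $t_0$.} Now $\hh_{t_0}=h^*$, so the slack is exactly $\Delta_{t_0}$.
Since $\Delta_t$ decreases and $t\Delta_t^2$ increases,
\[
a>\Delta_{t_0}\ge a\sqrt{1-1/t_0}\ge a-1/t_0 .
\]
Hence $H'_{t_0}$ consists of $h^*,h_{x_1},\dots,h_{x_{t_0}}$ and possibly $\bar h$.
It has at most $M$ members. Its average $\tilde h$ therefore has $u_{\tilde h}\ge1$
on the sample, and $u_{\tilde h}\le(a+b)/(t_0+1)<1/t_0$ elsewhere. Thus
\[
L_{t_0}(\tilde h)=0,\qquad R(\tilde h)\ge1-t_0/m-1/t_0>0.999>R(h^*)+0.1 .
\]

\textbf{Later rounds.} Every $h\ne\tilde h$ in $H_{t_0+1}$ has
$L_{t_0}(h)\ge1-a>0.88$. In round $t_0+1$, the weighted losses of two candidates
differ by at most $1$. Therefore
\[
L_{t_0+1}(h)-L_{t_0+1}(\tilde h)\ge\frac{0.88\,t_0-1}{t_0+1}>0.8>2\Delta_{t_0+1}.
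\]
Only $\tilde h$ survives, so $H_T=\{\tilde h\}$ for all $T\ge t_0+2$. Then
$\hh_T=\tilde h$, whereas $\hT_T=h^*$.
\end{proof}

\citet{cao2022} also describe replacing the teacher by a generated hypothesis
whenever $\alpha_t>0$. The error bound fails under that rule too. In the example
$\alpha_t=0$ for $t<t_0$, and after round $t_0$ we used only that the slack is at
most $2\Delta_t$.

\subsection{Theorem~\ref{thm:self}}

\begin{proof}
The convex hulls $\Conv(H_k)$ decrease with $k$. Since $\phi$ is monotone, the loss
of a convex combination on any example lies between the least and greatest losses of
its components. So two members of $\Conv(H_k)$ differ in loss on $(x_k,y_k)$ by at
most $p_k$. Step~1 of Appendix~\ref{app:main} therefore applies to each fixed pair
$(h,h')\in\mathcal{G}^2$, with $h'$, $\Conv(H_k)$ and $R(h)-R(h')$ in place of
$\hT$, $H_k$ and $G(h)$. The failure probabilities sum to $\delta/2$. Outside that
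event, for all $t$,
\begin{equation}\label{eq:pairs}
R(h)-R(h')\le L_t(h)-L_t(h')+\Delta_t
\qquad\text{for all }h,h'\in\mathcal{G}\cap\Conv(H_t).
\end{equation}

Suppose that $\hT_t\in H_t$, and take $h'=\hT_t$. As in Step~2, we get
$\hT_t\in H'_t$, $R(\hh_t)\le R(\hT_t)+\Delta_t$, and $R(h)\le R(\hT_t)+3\Delta_t$
for $h\in H'_t$. The last bound extends to $H_{t+1}$ because $R$ is convex. The next
teacher is $\hT_t$ or a member of $\widetilde H_t$, so it lies in $H_{t+1}$ and the
induction continues.

Taking $h\in\widetilde H_t$ in Eq.~(\ref{eq:pairs}) gives
$R(\hT_{t+1})\le R(\hT_t)-\alpha_t$. Hence $R(\hT_t)\le R(h^*)+\epsilon_t$, which
proves 1). Finally, every $h\in H_t$ satisfies
\[
\rho(h,\hT_t)\le R(h)+R(\hT_t)\le2R(h^*)+2\epsilon_{t-1}+3\Delta_{t-1}.
\]
As in Step~3, $\E[p_t\mid\mathcal{O}_{t-1}]$ is at most $2\theta$ times the right
side. Summing over $t$ proves 2).
\end{proof}

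\end{document}
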